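# Fresh Data Can Replace Interaction in Distributed Learning and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for communication-constrained learning are easiest to prove when every machine speaks only once. Shamir (2014) asked whether such bounds extend to interactive protocols. So far this has been answered one bound at a time, and the known general simulation loses a factor $2^b$ when machines send $b$ bits. We prove a simulation theorem that applies to all tasks at once. For Gaussian or Boolean product data, any interactive protocol can be simulated by one in which every message comes from a new machine with fresh data. The communication budget grows by a constant factor. The local sample size grows by a factor $\min\{b,\sigma\}$, up to logarithms, where $\sigma$ is the signal-to-noise ratio of one machine's data. There is no dependence on the dimension, the number of hypotheses or the task. For weak signals, we prove a similar theorem over any finite alphabet. We also show that without any assumption on the model, an exponential loss is unavoidable.

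## 1 Introduction

Many learning algorithms return to data that they have already used:

- *Distributed algorithms* usually run for several rounds, and consult the same machines in each.
- *Streaming algorithms* often make several passes over one sample.
- *Federated methods* may keep state on a client and rely on that client being available again.

Shamir [23] introduced a framework for proving lower bounds on algorithms that never do this. In his *serial* protocols, each batch of i.i.d. data is summarized in a few bits and then discarded. His third open question asks whether the resulting bounds extend to interactive protocols. Behind it lies a more basic question: can old data be more useful than new data from the same distribution?

It may seem obvious that it cannot. However, once a machine has sent $b$ bits, its data is known to lie in a set of probability about $2^{-b}$. Later questions to that machine probe the distribution conditioned on this rare set. Waiting for a new machine whose data lies in the same set takes exponentially long.

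We show that in the standard models of distributed estimation, this advantage is small.

- For Gaussian and Boolean product data, every interactive protocol can be simulated, turn by turn, by a serial one with a constant-factor larger communication budget (Theorem 1). The batches grow only polylogarithmically if *either* each machine sends few bits *or* each machine's data has a weak signal. The second case includes the hide-and-seek problem of [23], with messages of any length.
- For weak signals, the same holds over any finite alphabet, with overheads polylogarithmic in the alphabet size when the reference distribution is uniform (Theorem 2).
- In general models, allowing one machine to speak twice can save a factor $2^{\Omega(b)}$ in communication, even against serial protocols with much larger batches (Theorem 3).

The simulations reproduce the distribution of the whole transcript, for every parameter value. Consequently, serial lower bounds become interactive lower bounds regardless of how they were proved.

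### Related Work

Interactive lower bounds are known for many specific problems. Braverman et al. [5] extended the hide-and-seek bound of [23] using the cut-and-paste property of Hellinger distance. Dagan and Shamir [9] treated correlation detection, Han, Özgür and Weissman [15] treated parametric estimation, and Garg et al. [12] proved multi-pass bounds for planted structures. These works bound an information measure of the transcript, and do not compare the two kinds of protocols. Other general lower-bound frameworks, such as [1], are formulated for serial protocols.

The closest results are simulations. Steinhardt, Valiant and Wager [24] simulate interactive protocols by statistical queries, with a loss exponential in $b$. For local differential privacy, Joseph, Mao, Neel and Roth [16] replace a returning user by a draw from that user's conditional distribution, obtained by rejection sampling. We use the same resampling viewpoint, but rejection sampling would cost $2^b$ here. Theorem 3 is in the spirit of the privacy separations of [17].

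Our proofs borrow from two other areas. For Gaussian data, our Markov chain is the proximal sampler [19, 7], and conditioning on a sufficient statistic to remove an unknown parameter is classical [4]. Our partitioning scheme follows the greedy pattern of density-restoring partitions [14], with a different potential function. Related decompositions of measures into well-behaved pieces are due to Austin [3] and Eldan [11]. Girish, Sinha, Tal and Wu [13] add cleanup messages to Gaussian protocols in order to control low-order moments. We need to control the mixing of a Markov chain, at a cost independent of the dimension.

## 2 Serial and Interactive Protocols

Logarithms are natural unless marked otherwise, and $C,c$ denote positive universal constants. We write $\mathrm{TV}$ for total variation distance, $D(\cdot\|\cdot)$ for relative entropy, and $h$ for binary entropy. If $\nu$ is a distribution and $K$ a channel, $\nu K$ is the output distribution. A *batch* consists of $n$ i.i.d. instances. Its distribution $P_\theta$ depends on an unknown $\theta\in\Theta$.

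**Definition 1 (Serial protocol [23]).** In a $(b,n,m)$ protocol, $m$ machines with independent batches speak once each, in order. Each message has at most $b$ bits, and depends on the speaker's batch and the earlier messages.

**Definition 2 (Interactive protocol).** In an interactive $(b,n,m,r)$ protocol, $m$ machines with independent batches write on a common blackboard for $r$ turns. The transcript so far determines the next speaker and the length of its message, which is at least one bit. Each machine writes at most $b$ bits in total.

Both kinds of protocol may use shared random coins. Note that $r\le mb$.

For example, take a streaming algorithm with $s$ bits of memory that makes $p$ passes over $mn$ instances. Cutting the stream into batches and passing the memory state along gives an interactive $(ps,n,m,pm)$ protocol.

**Definition 3 (Simulation).** A serial protocol *$\eta$-simulates* an interactive one if, for every $\theta\in\Theta$ and every value of the shared coins, its output is within total variation distance $\eta$ of the interactive transcript. Throughout, $0<\eta\le 1/4$.

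In our simulations, each turn is played by a new machine, which we call a *stand-in* for the original speaker.

We consider two basic models:

- *Gaussian:* instances have distribution $N(\theta,I_d)$, with $\Theta\subseteq\mathbb R^d$.
- *Boolean:* instances have independent $\pm1$ coordinates and mean vector $\theta$, with $\Theta\subseteq[-\frac12,\frac12]^d$.

In both, the *signal* is $\sigma=\sup_{\theta\in\Theta}n\|\theta\|_2^2$, which may be infinite. Hide-and-seek is the Boolean model with $\Theta=\{2\rho e_1,\dots,2\rho e_d\}$. There $\sigma=4n\rho^2$, and a single machine can solve the problem once $\sigma\ge C\log d$.

## 3 Basic Results

Our main result is the following.

**Theorem 1.** *Let $L=\log(mb/\eta)$. In the Gaussian and Boolean models, every interactive $(b,n,m,r)$ protocol is $\eta$-simulated by a $(Cb,n',r)$ protocol with*
$$n'\le C\,n\,\big(\min\{b,\sigma\}+L\big)\,L .$$
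*The stand-ins of any one machine write at most $Cb$ bits altogether. More precisely:*

- *If $b\le\sigma+L$, the messages keep their original lengths.*
- *Otherwise, if a machine writes $\ell$ bits in the simulated run, its stand-ins write at most $C(\ell+\sigma+L)$ bits.*

With no assumption on $\theta$, the theorem replaces the loss $2^b$ by roughly $b$. For weak signals, it replaces it by a power of $\log(mb)$.

We next turn to general discrete data. Suppose that under every $P_\theta$, the batch is a list of independent *symbols* from finite alphabets. A symbol can be a whole instance, or a single coordinate when the coordinates are independent. Fix a reference product distribution $P_0$ under which each value of each symbol has probability at least $q$, where $q\le1/2$.

**Theorem 2.** *Let $\kappa\ge1$, $\Lambda=4+2\log(1/q)$ and $L=\log(\kappa\Lambda mb/\eta)$. Suppose that for each $\theta$, the ratio $dP_\theta/dP_0$ lies in $[1/\kappa,\kappa]$ outside an event whose probability is at most $e^{-CL}$ under both distributions. Then every interactive $(b,n,m,r)$ protocol is $\eta$-simulated by a*
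$$\big(C\Lambda(b+L),\ \ C\kappa^6\Lambda^3L\,n,\ \ r\big)$$
*protocol. If a machine writes $\ell$ bits in the simulated run, its stand-ins write at most $C\Lambda(\ell+L)$ bits altogether.*

Some assumption on the model is necessary.

**Theorem 3.** *For all integers $N\ge J\ge2$, there is a testing problem with the following properties.*

- *An interactive protocol with $n=1$, $m=O(J\log J)$ and $b=O(\log N)$ solves it with probability $2/3$. Only one machine speaks twice.*
- *Every $(b',n',m')$ protocol with $n'<J$ that solves it with probability $2/3$ has $b'm'\ge cN^{1/3}/J$.*

The proofs are in Appendix A. The simulations rest on two ideas.

**Pooling.** Suppose the transcript says that the speaker's batch lies in a set $A$. The stand-in must sample from $P_\theta(\cdot|A)$ without knowing $\theta$. It keeps a candidate $x\in A$, pools it with fresh batches, and draws a new candidate from the pool, conditioned on lying in $A$. The pool is a sufficient statistic, so this draw does not involve $\theta$. The resulting Markov chain has exactly the desired stationary distribution. With about $b$ batches in the pool it mixes rapidly, which gives the first case of Theorem 1.

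**Removing bottlenecks in advance.** With a small pool, the chain can get stuck. For example, $A=\{x:|\langle u,x\rangle|\ge\sqrt b\}$ has two distant halves whose relative weight is very sensitive to $\theta$. Here the original machine could have spent one more bit to say which half it was in.

The main point is that *all* bottlenecks can be removed in this way, for a constant factor in communication and before the future questions are known. The accounting uses the slack in a strong data processing inequality. This slack is nonnegative, and a message increases it by an amount proportional to its length. Cutting along a bottleneck decreases it by an amount proportional to the cost of announcing the cut. Greedily minimizing such a potential splits $A$ into pieces on which the chain mixes for every $\theta$ near the reference.

## 4 Applications

### 4.1 Transferring Lower Bounds

Consider any task in the Gaussian or Boolean model, such as estimation, composite testing or stochastic optimization. Suppose that no $(Cb,n',r)$ protocol solves it with probability $\gamma$, where $n'$ is as in Theorem 1. Then no interactive $(b,n,m,r)$ protocol solves it with probability $\gamma+\eta$. This holds both in the worst case and under any prior. In the Gaussian model, a larger batch is equivalent to a smaller noise variance.

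For a bounded Gaussian parameter set, a strong signal can also be handled at an additive cost. First let $O(d+\log(1/\eta))$ additional machines send quantized batch means. This takes $\tilde O(d^2)$ bits, and with probability $1-\eta$ it locates $\theta$ within distance $1/\sqrt n$. After recentering, $\sigma\le1$. Thus any interactive protocol has a serial simulation with $O(mb)+\tilde O(d^2)$ bits and batches of size $O(nL^2)$.

### 4.2 Stateless Machines and One-Bit Messages

A stand-in needs only the question being asked and the earlier messages of the machine it replaces. Machines that spoke in parallel can therefore still speak in parallel. Theorems 1 and 2 thus remove client state while preserving the number of rounds.

We can also split every message into one-bit turns and apply Theorem 1 with $\sigma=\infty$. In the Gaussian and Boolean models, every protocol with $b$ bits per machine, interactive or not, is then simulated by a $(1,\,Cn(b+L)L,\,mb)$ protocol.

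### 4.3 Sparse PCA with Several Passes

We illustrate a black-box use of Theorem 2. In the 2-sparse PCA problem of [23, Theorem 5], $\tilde O(d^2)$ instances suffice without memory constraints. We claim that a $p$-pass algorithm with $s$ bits of memory that succeeds with probability $2/3$ from $T$ instances must have
$$p^2sT\ge\tilde\Omega(d^4).$$

By the reduction in [23], such an algorithm solves the following problem on $N=\binom d2$ coordinates. An instance is a uniform coordinate together with a sign. The sign is fair, except at one hidden coordinate where it has bias $\rho=1/(9\log N)$. For large $N$, [23, Theorem 6] states that any $(b,n,m)$ protocol with $n\le N/(14\rho)$ finds some hidden coordinate with probability at most $3/N+11\sqrt{mb/N}$.

We may assume $psT\le N^3$. Also $T\ge N/10$, since otherwise the hidden coordinate is usually never seen. Cut the stream into $m\le 2T/n$ batches of size $n=\lfloor N/\log^5N\rfloor$. Except with probability $N^{-\omega(1)}$, a batch contains the hidden coordinate at most $\log N$ times, and then its likelihood ratio lies in $[1/2,2]$.

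Theorem 2 with $\eta=0.1$ gives a serial protocol with $pm$ machines, messages of $\tilde O(ps)$ bits, and batches of size $O(N/\log N)$. By Newman's argument [20], its shared coins can be replaced by one short initial message, at an arbitrarily small constant loss in success probability. The serial bound now gives $p^2sm\ge\tilde\Omega(N)$, which proves the claim.

## 5 Discussion and Open Questions

In the models considered here, interaction adds little statistical power when messages are short or signals are weak. Three questions remain.

First, when $b$ and $\sigma$ are both polynomially large, Theorem 1 enlarges the batches polynomially. We conjecture that a polylogarithmic factor suffices there too, but we have not proved this.

Second, our stand-ins read the transcript. A multi-pass algorithm therefore becomes a serial protocol, but not a one-pass algorithm with small memory. Lower bounds that use the memory restriction beyond communication do not transfer. When can passes be removed while preserving memory?

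Third, the simulation is not computationally efficient. It would be interesting to find efficient versions for the protocols used in practice.

## References

[1] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

[4] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

[5] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

[6] T. Cover, J. Thomas. *Elements of Information Theory.* Wiley, 2006.

[7] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.

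[8] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[9] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT 2018.

[10] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

[12] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[13] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS 2023.

[14] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[15] Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. COLT 2018.

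[16] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[17] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.

[18] D. Levin, Y. Peres. *Markov Chains and Mixing Times.* AMS, 2017.

[19] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.

[20] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[21] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[22] M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory*, 2016.

[23] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS 2014; arXiv:1311.3494.

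[24] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT 2016.

## A Proofs

The standard facts (F1)–(F7) are stated in Appendix B. For Theorems 1 and 2, we treat all coins as shared and fix them, so the interactive protocol is deterministic. We set
$$\epsilon=\frac{\eta}{4mr},\qquad\text{so that}\qquad\log(1/\epsilon)\le CL .$$

The *cell* of a machine is the set of batches consistent with its messages so far. The inputs that produce a given partial transcript form the product of the cells. Hence, if the batches are independent, then given the transcript each has its original distribution conditioned on its cell.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Suppose that for every cell $A$, there is a procedure, not depending on $\theta$, that turns fresh data into an element of $A$ with distribution $Q_{\theta,A}$. Suppose that for each machine and turn of a deterministic protocol, with probability at least $1-\epsilon$ its cell satisfies*
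$$\mathrm{TV}\big(Q_{\theta,A},P_\theta(\cdot|A)\big)\le2\epsilon.$$
*Let each stand-in run the procedure and speak as if the result were its batch. Then the transcript changes by at most $3mr\epsilon$ in total variation.*

*Proof.* Couple the two runs optimally, one turn at a time, while they agree. They first differ at a given turn with probability at most $m\epsilon+2\epsilon$. ∎

We now define the *pooling chain*. Let $X_0,\dots,X_k$ be i.i.d. batches, and define their pool $Y$ as follows:

- In the Gaussian and Boolean models, $Y$ is their entrywise sum.
- In the setting of Theorem 2, $k=1$ and $Y$ records the unordered pair of symbols at each position.

In every case, the conditional distribution of $X_0$ given $Y$ does not depend on $\theta$. Let $R_A$ be the channel that samples from this distribution, further conditioned on $X_0\in A$. Let $K_\theta$ be the channel that pools its input with $k$ fresh batches from $P_\theta$.

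One step of the chain applies $K_\theta$ and then $R_A$, and needs no knowledge of $\theta$. If $X\sim\pi=P_\theta(\cdot|A)$ is passed through $K_\theta$, then $R_A$ gives the posterior of $X$. The chain is therefore reversible with respect to $\pi$. If any of our procedures fails or is undefined, it returns an arbitrary element of $A$.

Say that $(P,K)$ is *$\alpha$-contracting* if $D(\nu K\|PK)\le\alpha D(\nu\|P)$ for all $\nu$.

**Lemma 2.**

(a) *In the Gaussian and Boolean models, there is a channel $K$, independent of $\theta$, such that each $K_\theta$ is $K$ followed by another channel. Moreover, $(P_\theta,K)$ is $(4/k)$-contracting for every $\theta$, including $\theta=0$.*

(b) *In the setting of Theorem 2, $(P_0,K_0)$ is $(1-1/\Lambda)$-contracting.*

*Proof.* (a) In the Gaussian model, let $K$ add independent $N(0,k)$ noise to each entry. Then $K_\theta$ is $K$ followed by a shift, and (F4) applies.

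In the Boolean model, a sign with mean $\theta_j$ is an equal mixture of a fair sign and a sign with mean $2\theta_j$. Let $K$ act on each entry $x$ by drawing $Z\sim\mathrm{Bin}(k,1/2)$, and outputting $Z$ together with the sum of $x$ and $Z$ fair signs. Adding the remaining $k-Z$ signs produces $K_\theta$.

Given $Z=z$, the two possible inputs yield, after relabeling, the distributions $f(y)=2^{-z}\binom zy$ and $g(y)=2^{-z}\binom z{y-1}$. They satisfy
$$\sum_y(\sqrt f-\sqrt g)^2\le\sum_y\frac{(f-g)^2}{f+g}=\sum_y2^{-z}\binom{z+1}{y}\Big(\frac{z+1-2y}{z+1}\Big)^2=\frac2{z+1}.$$
Since $\mathbb E[1/(Z+1)]\le2/(k+1)$, the claim follows from (F5).

(b) By (F5), it suffices to consider one symbol, with reference distribution $P$. Let $g=d\nu/dP$, and let $g_1,g_2$ be its values at two independent draws from $P$. The density of $\nu K_0$ with respect to $PK_0$ is $(g_1+g_2)/2$. With $\psi(t)=t\log t$, Pinsker's inequality on two points gives
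$$D(\nu\|P)-D(\nu K_0\|PK_0)=\mathbb E\Big[\frac{\psi(g_1)+\psi(g_2)}2-\psi\Big(\frac{g_1+g_2}2\Big)\Big]\ge\mathbb E\frac{(g_1-g_2)^2}{4(g_1+g_2)}.$$
The right side is at least $\frac14\mathbb E(\sqrt{g_1}-\sqrt{g_2})^2=\frac12\mathrm{Var}_P(\sqrt g)$. By (F6), this is at least $D(\nu\|P)/\Lambda$. ∎

The next two lemmas carry out the removal of bottlenecks. Fix an $\alpha$-contracting pair $(P,K)$ and a number $\beta\in(\alpha,1]$. Put $\lambda=\beta/(\beta-\alpha)\ge1$. For a set $A$ of positive probability, write $P_A=P(\cdot|A)$ and define
$$G(A)=\frac{\beta\log(1/P(A))-D(P_AK\|PK)}{\beta-\alpha}.$$
Since $D(P_A\|P)=\log(1/P(A))$, contraction gives
$$G(A)\ge\log\frac1{P(A)}\ge0. \tag{1}$$

Call $A$ *$\zeta$-stable* if $G(S)\ge G(A)-\zeta$ for every $S\subseteq A$ of positive probability. The whole space has $G=0$, so it is $0$-stable.

**Lemma 3.** *Let $A$ be $\zeta$-stable, and let $S\subseteq A$ have $p=P_A(S)>0$. Pass $X\sim P_A$ through $K$ to obtain $Y$, and let $I=I(\mathbf 1_S(X);Y)$. Then*
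$$I\le\beta\,(h(p)+\zeta). \tag{2}$$
*If $p\ge\zeta$, then also*
$$D(P_SK\|P_AK)\le\beta\log(e^2/p), \tag{3}$$
$$G(S)\le G(A)+\lambda\log(e^2/p). \tag{4}$$

*Proof.* The case $p=1$ is trivial. Otherwise, (F2) gives
$$pG(S)+(1-p)G(A\setminus S)=G(A)+\frac{\beta h(p)-I}{\beta-\alpha}. \tag{5}$$
The left side is at least $G(A)-\zeta$, which proves (2).

Inequality (3) follows from (2), because $I\ge p\,D(P_SK\|P_AK)$ and $h(p)\le p\log(e/p)$.

Finally, substitute $G(A\setminus S)\ge G(A)-\zeta$ and $I\ge0$ into (5). This gives $pG(S)\le pG(A)+\lambda h(p)+\zeta$, which implies (4). ∎

**Lemma 4.** *Let $H\ge1$ and $0<\zeta\le e^{-4b-2H}$. On a finite space, $\zeta=0$ is also allowed. Every deterministic interactive $(b,n,m,r)$ protocol has a deterministic refinement, with the same speakers and prefix-free messages, in which a speaker may abort. The refinement has the following properties.*

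(a) *Until an abort, its transcript determines the original transcript, and all cells are $\zeta$-stable.*

(b) *A machine that has written $\ell$ original bits has written at most $C\lambda(\ell+H)$ refined bits.*

(c) *If a machine's batch has distribution $P$ and is independent of the other batches, then that machine aborts with probability at most $e^{-H}$.*

*Proof.* Put $u_0=e^{-4b-2H}$. Suppose the speaker has a $\zeta$-stable cell $A$, and its next original message has $\ell_j$ bits. This message splits $A$ into at most $2^{\ell_j}$ parts. We subdivide each part as follows.

Let $U$ be what remains of the part. As long as $P_A(U)\ge u_0$, remove a piece $S\subseteq U$ with
$$G(S)\le\min\Big\{G(U),\ \inf_{S'\subseteq U}G(S')+\zeta\Big\}.$$
This piece is $\zeta$-stable. Give its points the *rank* $u=P_A(U)$. Applying (4) to $U$ gives
$$G(S)\le G(A)+\lambda\log(e^2/u). \tag{6}$$
By (1) and (6), the pieces have probability bounded away from zero, so the process ends. Give the points of the final remainder $U$ the rank $P_A(U)<u_0$.

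Let $u_1,\dots,u_j$ be the ranks of the speaker's batch at its turns so far, and let $\ell=\ell_1+\dots+\ell_j$. The speaker aborts if
$$u_1\cdots u_j<e^{-4\ell-2H}.$$
In particular, it aborts if its batch lies in a final remainder. Otherwise it announces its piece $S$ with a Shannon code, using $\lceil\log_2(1/P_A(S))\rceil$ bits. One more bit indicates whether it aborts. This proves (a).

For (b), sum (6) over the machine's turns and use (1) and $j\le\ell$. Its current cell $S$ satisfies
$$\log(1/P(S))\le G(S)\le\lambda(2j+4\ell+2H)\le\lambda(6\ell+2H).$$
The message lengths telescope to at most $\log_2(1/P(S))+2j$.

For (c), consider one part of $A$. Its points of rank at most $t$ form a remainder of $P_A$-probability at most $t$, or the empty set. Hence $P_A(u_j\le t)\le2^{\ell_j}t$, and so
$$\mathbb E_{P_A}\big[u_j^{-1/2}\big]\le2\cdot2^{\ell_j/2}\le e^{2\ell_j}.$$
Given the transcript, the machine's batch has distribution $P_A$. Therefore $\prod_j u_j^{-1/2}e^{-2\ell_j}$ is a nonnegative supermartingale starting at $1$. If the machine aborts, this product exceeds $e^H$, which happens with probability at most $e^{-H}$. ∎

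The last lemma converts closeness after pooling into rapid mixing.

**Lemma 5.** *In the Gaussian or Boolean model, let $\pi=P_\theta(\cdot|A)$ and $W\ge1$, and let $K$ be as in Lemma 2(a). Suppose there is a distribution $Q$ such that $\mathrm{TV}(\nu K,Q)\le1/4$ for every distribution $\nu\le(W/\epsilon)\pi$. Then, started from any $\nu_0\le W\pi$, the pooling chain is within $\epsilon$ of $\pi$ after $\lceil\log_2(1/\epsilon)\rceil$ steps.*

*Proof.* Let $\nu_t$ be the distribution after $t$ steps, and let $\Delta_t=\mathrm{TV}(\nu_t,\pi)$. Since $\pi$ is stationary, $\nu_t\le W\pi$ and $\Delta_t$ is nonincreasing.

Write $\nu_t-\pi=\Delta_t(\nu^+-\nu^-)$, where $\nu^\pm$ are the normalized positive and negative parts. If $\Delta_t\ge\epsilon$, both are at most $(W/\epsilon)\pi$, so $\mathrm{TV}(\nu^+K,\nu^-K)\le1/2$. A step of the chain is $K$ followed by other channels. Hence $\Delta_{t+1}\le\Delta_t/2$. ∎

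### A.2 Proof of Theorem 1

Let $t=\lceil\log_2(1/\epsilon)\rceil$, and let $K$ be as in Lemma 2(a). For a cell $A$, write $\pi=P_\theta(\cdot|A)$. In both cases below, a stand-in uses $O(kt)$ batches, which gives the stated bound on $n'$.

#### The case $b\le\sigma+L$

We keep the original protocol. Let $\tau=2^{-b}\epsilon$, and call a cell *good* if $P_\theta(A)\ge\tau$. Once the other batches are fixed, a given machine has at most $2^b$ possible cells at a given turn, and they partition its space. Its cell is therefore good with probability at least $1-\epsilon$.

Fix a good cell and put $W=8/\tau$. Every distribution $\nu\le(W/\epsilon)\pi$ satisfies $\nu\le8P_\theta/(\tau^2\epsilon)$. For $k=\lceil C(b+L)\rceil$, Lemma 2(a) gives
$$D(\nu K\|P_\theta K)\le\frac4k\log\frac8{\tau^2\epsilon}\le\frac18 .$$
By Pinsker's inequality, the hypothesis of Lemma 5 holds with $Q=P_\theta K$. In particular, $\mathrm{TV}(\pi K_\theta,P_\theta K_\theta)\le1/4$.

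It remains to find a starting point. The stand-in pools $k+1$ fresh batches into $Y$ and computes $F(Y)=\Pr(X_0\in A\mid Y)$, which does not depend on $\theta$. If $F(Y)\ge\tau/4$, it applies $R_A$. Otherwise it tries again, up to $t$ times.

The density of $\pi K_\theta$ with respect to $P_\theta K_\theta$ is $F/P_\theta(A)$. Hence the event $F<\tau/4$ has probability at most $1/4$ under $\pi K_\theta$, and at most $1/2$ under $P_\theta K_\theta$. All $t$ attempts fail with probability at most $\epsilon$. Given success, the starting distribution satisfies, for $S\subseteq A$,
$$\nu_0(S)\le2\,\mathbb E\Big[\mathbf 1_{F(Y)\ge\tau/4}\frac{\Pr(X_0\in S\mid Y)}{F(Y)}\Big]\le\frac8\tau P_\theta(S)\le W\pi(S).$$

By Lemma 5, after $t$ steps of the chain the stand-in's sample is within $2\epsilon$ of $\pi$. Lemma 1 completes this case.

#### The case $b>\sigma+L$

Let $\phi=dP_\theta/dP_0$. In both models,
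$$\mathbb E_\theta\,\phi=\mathbb E_0\,\phi^2\le e^\sigma,\qquad \mathbb E_\theta\,\phi^{-2}=\mathbb E_0\,\phi^{-1}\le e^{2\sigma}. \tag{7}$$
Indeed, both quantities equal $e^{n\|\theta\|^2}$ in the Gaussian model. In the Boolean model, they equal $\prod_j(1+\theta_j^2)^n$ and $\prod_j(1-\theta_j^2)^{-n}$.

Define
$$V_0=\frac{2e^{2\sigma}}\epsilon,\qquad V=V_0^3,\qquad W=\frac{2V}\epsilon,\qquad V_1=\frac{W^2V}{\epsilon^2},\qquad p_*=\frac1{64V_1}.$$
Then $\log(e^2/p_*)\le C(\sigma+L)$. Let $k=\lceil256\log(e^2/p_*)\rceil$. Apply Lemma 4 to $(P_0,K)$ with
$$\alpha=\frac4k,\qquad\beta=\frac8k,\qquad H=\sigma+2\log\frac1\epsilon,\qquad\zeta=\min\{p_*,e^{-4b-2H}\}.$$

Since $\lambda=2$, part (b) of that lemma gives the claimed message lengths. By part (c), Cauchy–Schwarz and (7), each machine aborts with probability at most $\sqrt{e^\sigma e^{-H}}=\epsilon$ under $\theta$.

Call a cell *good* if $\mathbb E_\pi[\phi+\phi^{-2}]\le V_0$. This quantity is a conditional expectation given the transcript. By (7) and Markov's inequality, a given machine's cell at a given turn is good with probability at least $1-\epsilon$.

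Fix a good stable cell $A$, and let $\mu=P_0(\cdot|A)$. We have $d\pi/d\mu=\phi\,\mathbb E_\pi\phi^{-1}$. By Jensen's inequality,
$$\mathbb E_\mu\Big(\frac{d\pi}{d\mu}\Big)^2=\mathbb E_\pi\phi\cdot\mathbb E_\pi\phi^{-1}\le V,\qquad
\mathbb E_\pi\Big(\frac{d\mu}{d\pi}\Big)^2\le\mathbb E_\pi\phi^{-2}\cdot(\mathbb E_\pi\phi)^2\le V. \tag{8}$$

The stand-in starts the chain from $\mu$, which it knows. By (8), $\mu(d\mu/d\pi>V/\epsilon)\le\epsilon$. Conditioning on the complement shows that $\mu$ is within $\epsilon$ of a distribution $\nu_0\le W\pi$.

We now verify the hypothesis of Lemma 5 with $Q=\mu K$. Let $\nu\le(W/\epsilon)\pi$ and $g=d\nu/d\mu$. By (8), $\mathbb E_\mu g^2\le V_1$. Put $S_s=\{x\in A:g(x)>s\}$ and $p_s=\mu(S_s)$. Then $\nu$ is the mixture
$$\nu=\int_0^\infty p_s\,\mu(\cdot|S_s)\,ds .$$
We treat its components in two groups.

- Let $s_*=\inf\{s:p_s<p_*\}$. Right continuity gives $p_{s_*}\le p_*$. So the components with $p_s<p_*$ have total weight $\mathbb E_\mu(g-s_*)_+\le\sqrt{V_1p_*}=1/8$.
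- For every other component, (3) gives $D(\mu(\cdot|S_s)K\,\|\,\mu K)\le\beta\log(e^2/p_*)\le1/32$. Its image under $K$ is therefore within $1/8$ of $\mu K$.

Together these give $\mathrm{TV}(\nu K,\mu K)\le1/4$. By Lemma 5, after $t$ steps the stand-in's sample is within $2\epsilon$ of $\pi$.

Now apply Lemma 1 to the refined protocol. Including aborts, the total error is at most $3mr\epsilon+m\epsilon\le\eta$. The length bounds hold for every transcript the refined protocol can produce, so they also hold in the serial run. ∎

### A.3 Proof of Theorem 2

Let $E$ be the event that $dP_\theta/dP_0\in[1/\kappa,\kappa]$, and let $\delta=e^{-CL}$ bound the probability of its complement. Apply Lemma 4 to $(P_0,K_0)$ with
$$\alpha=1-\frac1\Lambda,\qquad\beta=1-\frac1{2\Lambda},\qquad\zeta=0,\qquad H=\log\frac{2\kappa}\epsilon .$$
Then $\lambda\le2\Lambda$, which gives the claimed message lengths.

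Let $\Pr^{(i)}$ denote probability when machine $i$ has a batch from $P_0$ and the others have batches from $P_\theta$. Every event $B$ satisfies
$$\Pr\nolimits_\theta(B)\le\kappa\Pr\nolimits^{(i)}(B)+\delta. \tag{9}$$
Thus each machine aborts with probability at most $\kappa e^{-H}+\delta\le\epsilon$.

Fix a stable cell $A$, and let $\mu=P_0(\cdot|A)$ and $\pi=P_\theta(\cdot|A)$. Let $M$ be the transition operator of the pooling chain under $\theta$. It is a positive semidefinite contraction on $L^2(\pi)$, with Dirichlet form
$$\mathcal E_\theta(g)=\mathbb E\,\mathrm{Var}(g(X)\mid Y)=\min_f\ \mathbb E\,(g(X)-f(Y))^2 .$$
Here $(X,X')\sim\pi\otimes P_\theta$ and $Y$ is their pool. Define $\mathcal E_0$ in the same way from $\mu\otimes P_0$.

**A spectral gap under the reference.** Let $S\subseteq A$ have $p=\mu(S)\in(0,1/2]$. Under $\mu\otimes P_0$, put $v=\Pr(X\in S\mid Y)$, and define $s\le1$ by $\mathbb E\min\{v,1-v\}=sp$. By (2) and the concavity of $h$,
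$$\frac{h(p)}{2\Lambda}\le\mathbb E\,h(v)\le h(sp)\le sp\log\frac e{sp}\le Cs^{2/3}h(p).$$
Hence $s\ge c\Lambda^{-3/2}$. The stationary flow out of $S$ is $\mathbb E\,v(1-v)\ge sp/2$. By (F7), there is $a=C\Lambda^3\ge1$ such that
$$\mathrm{Var}_\mu(g)\le a\,\mathcal E_0(g)\qquad\text{for all }g. \tag{10}$$

**Good cells.** Put
$$\kappa_1=2\kappa^3,\qquad a_1=4\kappa_1^2a,\qquad\epsilon_1=\frac{\epsilon^2}{4\kappa_1a_1}.$$
Call $A$ *good* if $\mu(E^c)\le\epsilon_1$ and $\pi(E^c)\le\epsilon_1$.

For machine $i$ at a given turn, $\pi(E^c)$ has mean at most $\delta$ under $\Pr_\theta$, and $\mu(E^c)$ has mean at most $\delta$ under $\Pr^{(i)}$. By Markov's inequality and (9), the cell fails to be good with probability at most $3\kappa\delta/\epsilon_1$. This is at most $\epsilon$ when the constant in the definition of $\delta$ is large enough.

**Mixing under $\theta$.** We use a truncated form of the Holley–Stroock comparison [8]. Let $A$ be good. On $A\cap E$, the density $d\pi/d\mu$ varies by a factor of at most $\kappa^2$, and its $\mu$-average there is $\pi(E)/\mu(E)\in[1/2,2]$.

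Hence, on $E\times E$, the measures $\pi\otimes P_\theta$ and $\mu\otimes P_0$ are within a factor $\kappa_1$ of each other. The complement has mass at most $2\epsilon_1$ under each. So for any function with values in $[0,1]$, either expectation is at most $\kappa_1$ times the other, plus $2\epsilon_1$.

Variances and Dirichlet forms are both minima of mean squared errors. Thus, for $g:A\to[0,1]$,
$$\mathrm{Var}_\pi(g)\le\kappa_1\mathrm{Var}_\mu(g)+2\epsilon_1,\qquad\mathcal E_0(g)\le\kappa_1\mathcal E_\theta(g)+2\epsilon_1 .$$
Combining these with (10) gives $\mathrm{Var}_\pi(g)\le a_1(\mathcal E_\theta(g)+\epsilon_1)$. Since $M^2\preceq M$,
$$\mathrm{Var}_\pi(Mg)\le\mathrm{Var}_\pi(g)-\mathcal E_\theta(g)\le(1-1/a_1)\mathrm{Var}_\pi(g)+\epsilon_1 .$$

The function $Mg$ again takes values in $[0,1]$, so we can iterate. After $t=\lceil a_1\log(1/\epsilon_1)\rceil$ steps, $\mathrm{Var}_\pi(M^tg)\le(1+a_1)\epsilon_1$. Therefore
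$$\big|\mathbb E_\mu M^tg-\mathbb E_\pi g\big|^2\le\mathbb E_\mu\big(M^tg-\mathbb E_\pi g\big)^2\le\kappa_1(1+a_1)\epsilon_1+2\epsilon_1\le\epsilon^2 .$$

The chain started from $\mu$ is thus within $\epsilon$ of $\pi$. It uses $t\le C\kappa^6\Lambda^3L$ batches. Lemma 1 and the bound on aborts finish the proof. ∎

### A.4 Proof of Theorem 3

The parameter consists of a bit $z$, to be determined, and functions $s_1,\dots,s_J:\mathbb Z_N\to\mathbb Z_N$. Let $s=\sum_js_j$. An instance consists of:

- a uniform index $j\in\{1,\dots,J\}$, together with the whole function $s_j$;
- a uniform token $a\in\mathbb Z_N$;
- a table $x\in\{0,1\}^{\mathbb Z_N}$, uniform subject to $x_{s(a)}=z$.

**The interactive protocol.** Take $m=\lceil J\log(3J)\rceil$. The first machine announces its token $a$. Every machine, starting with the first, announces its index $j$ and the value $s_j(a)$. With probability at least $2/3$, all indices occur. The first machine then announces $x_{s(a)}=z$.

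**The serial lower bound.** Let $B=b'm'$. Fix $z$ and the coins, and draw the functions uniformly at random. We replace the tables by completely uniform ones, one at a time, from the last instance to the first. After all $m'n'$ replacements, the transcript does not depend on $z$. We bound the effect of one replacement.

Let $x$ be the table being replaced and $a$ its token. Let $\xi$ be the rest of that machine's view, including $a$ and the earlier messages. Given $\xi$, the message $w$ is a function of $x$.

For uniform $x$, let $\Delta(\xi,i)$ be the total variation distance between the distribution of $w$ and its distribution given $x_i=z$. By Pinsker's inequality, $\Delta(\xi,i)^2\le I(x_i;w)$. By (F3), the average of $\Delta(\xi,i)$ over $i$ is at most $\sqrt{b'/N}$.

Given the parameter and the messages up to $w$, the rest of the run is unaffected by the replacement. So the transcript distribution changes by at most $\mathbb E\,\Delta(\xi,s(a))$.

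Since $n'<J$, some index $j^*$ is missing from the batch. Condition on the indices in the batch and on all functions except $s_{j^*}$. The view without $a$ then carries at most $B+n'$ bits of information about $s_{j^*}$: at most $B$ from the earlier messages, and at most one from each other table.

The token $a$ is uniform and independent of all these variables. By (F3) and Pinsker's inequality, the conditional distribution of $s(a)$ given $\xi$ is, on average, within $\sqrt{(B+n')/N}$ of uniform.

Each replacement therefore costs at most $2\sqrt{(B+n')/N}$. Success with probability $2/3$ for both values of $z$ requires
$$4m'n'\sqrt{(B+n')/N}\ge1/3 .$$
Since $m'\le B$ and $B+n'\le2Bn'$, we get $(Bn')^3\ge cN$. ∎

## B Basic Results in Information Theory and Markov Chains

**(F1)** [6] Channels do not increase $\mathrm{TV}$ or $D$. Pinsker's inequality states that $\mathrm{TV}(\nu,\mu)\le\sqrt{D(\nu\|\mu)/2}$. If $\nu\le W\mu$, then $D(\nu\|\mu)\le\log W$.

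**(F2)** [6] Suppose $Y$ has distribution $\nu_U$ given a discrete variable $U$, and marginal distribution $\nu$. Then $\mathbb E\,D(\nu_U\|Q)=D(\nu\|Q)+I(U;Y)$ for every $Q$.

**(F3)** [6] If $Z_1,\dots,Z_N$ are independent, then $\sum_iI(Z_i;U)\le I(Z_1,\dots,Z_N;U)$ for every $U$.

**(F4)** Let $P$ be a Gaussian with identity covariance, and let $K$ add $N(0,kI)$ noise. Then $(P,K)$ is $1/(k+1)$-contracting. This is the decay of entropy along the Ornstein–Uhlenbeck semigroup [2, Chapter 5].

**(F5)** A channel with two inputs and output distributions $f,g$ is $\sum_y(\sqrt{f(y)}-\sqrt{g(y)})^2$-contracting for every input distribution [21]. If discrete pairs $(P_i,K_i)$ are each $\alpha$-contracting, then so is $(\bigotimes_iP_i,\bigotimes_iK_i)$ [22].

**(F6)** [10] Suppose $P$ gives every point of a finite set probability at least $q$, where $q\le1/2$, and let $g=d\nu/dP$. Then
$$D(\nu\|P)\le\frac{\log(1/q-1)}{1-2q}\,\mathrm{Var}_P(\sqrt g)\le\big(2+\log(1/q)\big)\mathrm{Var}_P(\sqrt g),$$
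where the fraction is read as $2$ when $q=1/2$.

**(F7)** [18] Consider a finite reversible chain with stationary distribution $\mu$ and Dirichlet form $\mathcal E$. Suppose the stationary flow out of every set $S$ with $\mu(S)\le1/2$ is at least $\Phi\mu(S)$. Then Cheeger's inequality gives $\mathcal E(g)\ge\frac12\Phi^2\,\mathrm{Var}_\mu(g)$ for all $g$.
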